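\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{Towers of Twos in Bidirectional Influence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazelle proved that, once its discontinuities are shifted at random, a bidirectional influence system with $n$ agents gets close to its limit in $n^{O(n)}$ steps. We show that without the shift the time can be a tower of twos of height $n^{\Omega(n)}$. This happens even for metrical systems on the line that obey his agreement rule and are specified by $O(\log n)$-bit numbers. For such systems the height is optimal, up to the constant in the exponent, provided that the matrices used twice in a row have real eigenvalues. A tower of linear height occurs in the planar Hegselmann--Krause model with weights arbitrarily close to uniform. In a nonmetrical system, a tower of height $n^{\Omega(n)}$ survives random perturbation of all the weights and initial positions. Finally, predicting a metrical system is {\sc Tower}-hard, and its convergence time has a computable bound if and only if the Positivity Problem for linear recurrences is decidable.
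\end{abstract}

\section{Introduction}

This paper has two aims: (i) to find how slowly agents can converge when they average over an undirected network determined by their own positions; and (ii) to find how hard they are to predict. A {\em diffusive influence system}~\cite{dis} iterates a map ${\mathbf x}\mapsto P({\mathbf x}){\mathbf x}$. The matrix $P({\mathbf x})$ is stochastic, has a positive diagonal, and is selected by the signs of finitely many polynomials in ${\mathbf x}$. The system is {\em bidirectional} if the positive entries always form an undirected graph. We prove that such systems can take a non-elementary time to approach their limit, even when their description is short.

\paragraph{Reciprocity and convergence.}
Bidirectional systems are the well-behaved members of the family: all their orbits converge~\cite{lorenz,moreau}. Chazelle's main theorem~\cite[Theorem~1.1]{dis} adds a rate. With high probability, the agents are within $\eps$ of their limits after $n^{O(n)}\log\frac1\eps$ steps. There are two hypotheses. The {\em agreement rule} fixes the status of the edge between two agents whenever they are very close. The {\em perturbation} adds a small random number to each test polynomial, once, before the system starts.

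An example in~\cite[\S5.1]{dis} shows that no bound can hold uniformly over real initial states without the perturbation. The delay in that example, however, is only linear in the number of bits of the initial state. This leaves room for two improvements of the theorem. One is a worst-case bound for inputs with few bits, which is what an algorithm would be given. The other is a bound in which the randomness goes into the weights and the initial state, leaving the rules of interaction alone. We show that no elementary bound of either kind exists.

\paragraph{The model.}
A {\em metrical system} moves $n$ agents in ${\mathbb R}^d$ by the rule
\begin{equation}\label{model}
x_i\ \longmapsto\
\frac{\sum_j w_{ij}(|x_i-x_j|)\,x_j}{\sum_j w_{ij}(|x_i-x_j|)}\,,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Each $w_{ij}$ is a nonnegative step function, constant on intervals $[0,r_1],(r_1,r_2],\ldots,(r_l,\infty)$ with $r_1>0$. The self-weights $w_{ii}$ are positive, and $w_{ij}(r)>0$ if and only if $w_{ji}(r)>0$. Two agents are {\em linked} when their weights are positive. Metrical systems are bidirectional and obey the agreement rule. In a {\em weighted HK system}, $w_{ij}$ is a positive constant on $[0,1]$ and zero beyond. Setting all these constants to $1$ gives the model of Hegselmann and Krause~\cite{hk}.

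An {\em instance} is a system together with an initial state, all given by rationals. It is {\em small} if $d$ is fixed, there are $n^{O(1)}$ breakpoints, and every number has $O(\log n)$ bits. The {\em convergence time} $T$ is the first time from which every agent stays within $1/10$ of its limit.\footnote{Our examples have polynomial diameter. Scaled to the unit cube, they have accuracy $n^{-O(1)}$, for which the perturbed bound of~\cite{dis} reads $n^{O(n)}$.} If some agent moves by more than $1/5$ between times $t$ and $t+1$, then $T>t$. We call an orbit {\em real} if every transition matrix that it uses at two consecutive steps has only real eigenvalues. We write $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\paragraph{Earlier work and new results.}
With uniform weights, the HK model freezes in $O(n^4)$ steps in any dimension~\cite{martinsson}. On the line it freezes in $O(n^3)$ steps~\cite{bbcn,mt}, and Ye and Goel recently gave a matching lower bound~\cite{yg}. If some pairs of agents are forbidden to interact, the time is no longer bounded in terms of $n$~\cite{bs,pft}. The standard example again has a delay linear in the bit length. With unequal weights, exponential delays arise from slowly mixing chains~\cite{energy}. We know of no earlier non-elementary lower bound for bidirectional influence systems that obey the agreement rule.

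\begin{theorem}\label{thm-line}
For every $n\geq 6$, there is a small metrical instance on the line whose orbit is real and satisfies $T>\tow(n^{\lfloor n/2\rfloor-2}-2)$. Conversely, every small metrical instance with a real orbit satisfies $T\leq\tow(n^{O(n)})$.
\end{theorem}

Thus the quantity $n^{\Theta(n)}$, which bounds the time after perturbation, becomes the height of the tower without it. The example makes full use of step functions. The next one has a single confidence radius and almost equal weights.

\begin{theorem}\label{thm-hk}
There is an absolute constant $c>0$ such that, for every fixed $\eta>0$ and all large $n$, some small weighted HK instance in the plane, with all its constants in $[1-\eta,1+\eta]$, satisfies $T>\tow(\lfloor cn\rfloor)$. On the line, a weighted HK system with constants in $[\frac12,\frac32]$ satisfies $T\leq n^{O(n)}$ from every initial state.
\end{theorem}

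In neither example does a distance ever equal a breakpoint, so tie-breaking conventions play no role. Both are finely tuned, as they must be by Chazelle's theorem. Outside the metrical class, the weights and the initial state need no tuning.

\begin{theorem}\label{thm-random}
For all large $n$, there is a nonmetrical bidirectional interaction rule in the plane, with quadratic tests and obeying the agreement rule, that has the following property. Draw each weight uniformly from a prescribed interval of length at least $1/n$, and each initial position uniformly from a prescribed disk of radius at least $1/n$, all independently. Then $T\geq\tow(n^{\Omega(n)})$ with probability $1-O(n^{-1/2})$.
\end{theorem}

A slow system might still be easy to forecast. The {\em prediction problem} asks whether two given agents of a metrical instance are ever linked. The class {\sc Tower} consists of the problems solvable in time $\tow(e(L))$, where $L$ is the input length and $e$ is elementary. Hardness refers to elementary reductions and rules out an elementary algorithm~\cite{schmitz}. The {\em Positivity Problem} asks, given an integer matrix $A$ and integer vectors $u,v$, whether $u^TA^tv\geq0$ for all $t\geq 0$.

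\begin{theorem}\label{thm-predict}
{\rm (i)} Prediction is {\sc Tower}-hard, even for small instances on the line with real orbits. Under the promise that the orbit is real, it is in {\sc Tower}.

\noindent {\rm (ii)} The following are equivalent: {\rm (a)} the Positivity Problem is decidable; {\rm (b)} prediction is decidable; {\rm (c)} the convergence time of metrical instances is bounded by a computable function of their length. The equivalence persists if {\rm (b)} and {\rm (c)} are restricted to planar weighted HK instances with constants in $[1-\eta,1+\eta]$, for any fixed $\eta>0$.
\end{theorem}

Positivity is decidable up to order five~\cite{ow}, and a recent preprint announces decidability for recurrences without repeated roots~\cite{baccetti}. To our knowledge the general case is open. By part~(ii), any computable upper bound that dispensed with the restriction to real orbits in Theorem~\ref{thm-line} would settle it.

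Several ideas are borrowed. Chazelle obtained a tower of logarithmic height for bird flocking~\cite{flock}, where velocities are averaged and positions drift without bound. He obtained another tower for Markov influence systems~\cite{mis}, which move probability mass along directed graphs. We owe to these works the plan of turning an exponentially small residue into a long wait, again and again. Mirror-image agents come from~\cite[\S2]{dis}. Biased paths appear in the lower bounds of~\cite{energy}, and linear recurrences were embedded in Markov chains in~\cite{aaow}. What we add is a way to reload a timer when all influence is mutual and confined to convex hulls, and when nearby agents cannot switch their links.

\section{An Overview of the Constructions}

\paragraph{Pairs.}
Averaging can carry out signed linear algebra on a small scale. A {\em pair} $a$ consists of two agents $a^+,a^-$ at positions $c_a\pm z_a$. We call $c_a$ its {\em center} and $z_a$ its {\em spread}. The pair $a$ gives a pair $b$, possibly itself, {\em base weight} $u$ and {\em bias} $e$, where $|e|<u$, if $a^+$ gives $b^\pm$ the weights $u\pm e$ and $a^-$ gives them the weights $u\mp e$.

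\begin{lemma}\label{pairs}
Suppose that $a^+$ and $a^-$ have the same neighbors. Suppose also that these consist of pairs $b$, with biases $e_b$, and of single agents, each weighted equally by $a^+$ and $a^-$. If $W$ is the total weight used by either agent, then the new spread of $a$ is $\frac2W\sum_b e_bz_b$, and its new center does not depend on the biases.
\end{lemma}

\proof
A pair $b$ with base weight $u_b$ contributes $2u_bc_b\pm2e_bz_b$ to the numerator of~(\ref{model}) for $a^\pm$, and $2u_b$ to the denominator.
\proofend

\paragraph{The timer.}
If two quantities decay at different fixed rates and start in the ratio $q$, the smaller needs about $\log q$ steps to overtake the larger. A Jordan block is much slower. Under the map
\begin{equation}\label{timer}
(\alpha,\beta)\ \longmapsto\ \lambda\,(\alpha-\beta,\ \beta),
\end{equation}
the ratio $\alpha/\beta$ drops by exactly $1$ per step. We take $\alpha$ and $\beta$ to be spreads and place a distant agent so that its distance to their common center is a breakpoint. That agent can then detect when $\alpha$ runs out, however small the cluster has become. If this event restores $\alpha$ to a constant but leaves $\beta$ alone, then an event at time $t$ starts a countdown of length about $\lambda^{-t}$.

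\paragraph{Paying for the reloads.}
Each reload needs a long edge, which pulls both of its endpoints inward, so the number of reloads is finite. In \S\ref{sec-line} a counter supplies $n^{\Omega(n)}$ of them. In \S\ref{sec-hk} each timer is used once and sets off the next. In \S\ref{sec-random} the Jordan block, which random weights would destroy, gives way to a rotating triangle. In \S\ref{sec-predict} timers perform arithmetic.

\section{Metrical Systems}\label{sec-line}

We prove Theorem~\ref{thm-line}, beginning with the lower bound.

\subsection{A tower of exponential height}

Put $m=\lfloor n/2\rfloor-2$ and $H=10n$. The agents form pairs $a,b,p_1,\ldots,p_m$, with one isolated agent left over if $n$ is odd. The construction is symmetric under reflection, so all centers stay at $0$. The spreads of $a$ and $b$ are $\alpha$ and $\beta$. The pair $p_k$ stores a digit $d_k\in\{0,\ldots,n\}$ by having spread
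$$
y_k=kH+\varphi(d_k),\qquad\text{where }\ \varphi(0)=-n\ \text{ and }\ \varphi(d)=d\ \text{ for }d\geq1.
$$
Let $s_d=\varphi(d)-\varphi(d-1)$. Initially $\alpha=-1/16$, $\beta=1/8$, and every digit is $n$.

The agents $p_k^\pm$ have self-weight $1$. Such an agent advances by $s$ toward a point at distance $D$ if it gives that point the weight $s/(D-s)$. All other nonzero weights are listed below, for each $d=1,\ldots,n$.

\begin{itemize}
\item {\em Timer.} At all distances, $a$ and $b$ give base weight $2$ to themselves and to each other. The pair $a$ has bias $1$ toward itself and $-1$ toward $b$. The pair $b$ has bias $1$ toward itself and $0$ toward $a$.

\item {\em Carry.} Let $D=H+n+d$. The agents $p_k^+$ and $p_{k+1}^+$ are linked at distances in $(D-\frac14,D+\frac14]$. The first gives the second the weight $2n/(D-2n)$, and the second gives the first the weight $s_d/(D-s_d)$. The same holds for $p_k^-$ and $p_{k+1}^-$.

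\item {\em Firing.} Let $y=H+d$. The agent $p_1^\pm$ is linked to $a^\pm$ at distances in $(y,y+\frac14]$, and to $a^\mp$ at distances in $(y-\frac14,y]$. It gives each of them the weight $\frac12 s_d/(y-s_d)$. The pair $a$ gives $p_1$ base weight $4$ and bias $1/y$.
\end{itemize}

\noindent This instance is small.

\begin{lemma}\label{counter}
At all times, each $p_k$ stores a digit, $\beta(t)=4^{-t}/8$, $|\alpha|<1/4$, and $\alpha/\beta$ is not an integer. Each step performs the following operations and no others.
\begin{itemize}
\item[{\rm (i)}] If $d_k=0$ and $d_{k+1}>0$, then $d_k$ becomes $n$ and $d_{k+1}$ drops by $1$.
\item[{\rm (ii)}] If $d_1>0$ and $\alpha<0$, then $d_1$ drops by $1$ and $\alpha$ becomes $(\alpha-\beta+1)/8$. Otherwise $\alpha$ becomes $(\alpha-\beta)/4$.
\end{itemize}
\end{lemma}

\proof
We use induction on time. The integer $y_{k+1}-y_k$ equals $H+n+d_{k+1}$ if $d_k=0<d_{k+1}$, and is less than $H+n$ otherwise. So the carry edges are present exactly in case~(i). The distances from $p_1^+$ to $a^+$ and $a^-$ are $y_1-\alpha$ and $y_1+\alpha$. Since $y_1$ is an integer and $0<|\alpha|<1/4$, all four firing edges are present if $d_1>0$ and $\alpha<0$, and none is present otherwise. No distance equals a breakpoint.

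A zero digit can only receive a carry from the next digit. A nonzero digit can only give to the previous digit or to the timer. Each $p_k$ therefore takes part in at most one operation, and the weights move it by the stated amount.

Lemma~\ref{pairs} gives the new values of $\alpha$ and $\beta$: the total weight is $16$ for $a$ during a firing and $8$ in all other cases. Both formulas for $\alpha$ preserve $|\alpha|<1/4$. The ratio $q=\alpha/\beta$ becomes $(q-1+1/\beta)/2$ after a firing and $q-1$ otherwise. As $1/\beta$ is an integer, $q$ remains a noninteger.
\proofend

The value $V=\sum_k d_kn^{k-1}$ is at least $n^m$ at the start. Carries preserve it and each firing lowers it by $1$. Firings continue as long as $V>0$. Indeed, in their absence $\alpha$ eventually turns negative and stays so, while the index of the lowest nonzero digit falls at each step until it reaches $1$. There are thus at least $n^m$ firings, at times $0=t_1<t_2<\cdots$.

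A firing at time $t$ makes $\alpha(t+1)>(1-\frac14-\frac18)/8=5/64$, and so $q(t+1)>4^t$. The next firing must wait until $q$ is negative. Hence $t_{j+1}>4^{t_j}$, and $t_j\geq\tow(j-2)$ for $j\geq2$. Every firing moves $p_1^+$ by at least $1$, so $T>\tow(n^m-2)$.

Neither a firing nor a given carry can occur twice in a row. The only matrix that can be used at consecutive steps is therefore the one with timer edges alone. Its eigenvalues are $0$, $1/4$ and $1$, so the orbit is real. This proves the lower bound.

\subsection{The upper bound}\label{sec-upper}

We use the bound on the {\em communication count} proved in~\cite{energy} and recalled in~\cite[\S5.2]{dis}. Apply any sequence of stochastic matrices to $n$ points on the line with diameter at most $\Delta$. Assume that the matrices have positive diagonals and symmetric supports, and that their nonzero entries are at least $\rho$, where $\rho\leq1/2$. Then the number of steps with an edge of length at least $\ell$ is at most
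\begin{equation}\label{count}
(\Delta/\ell)\,\rho^{-O(n)}.
\end{equation}
Projecting on the axes extends this to ${\mathbb R}^d$ at the cost of a factor $d^{3/2}$.

Consider a metrical instance of length $L$. For each $i<j$, divide $[0,\infty)$ into the maximal intervals on which $(w_{ij},w_{ji})$ is constant. A {\em phase} is a maximal stretch of time during which every distance $|x_i-x_j|$ stays in the same interval.

\begin{lemma}\label{phases}
The number $\Phi$ of phases is at most $2^{L^{O(1)}}$, and at most $n^{O(n)}$ for small instances.
\end{lemma}

\proof
If no interval is bounded, there is one phase. Otherwise let $g$ be the least length of an interval. Suppose that a phase ends at time $t$ and that all edges at that time are shorter than $g/4$. Then every distance changes by less than $g/2$. Some distance therefore passes between two adjacent intervals. Their common endpoint is at least $g$, so this distance exceeds $g/2$ at both $t$ and $t+1$. By maximality, the weights are positive on at least one of the two intervals. In all cases, then, there is an edge of length at least $g/4$ at time $t$ or $t+1$. Now apply~(\ref{count}).
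\proofend

Consider the inputs $(u,A,v)$ to the Positivity Problem that have length at most $\ell$ and answer no. Let $F(\ell)$ be the largest index at which one of these sequences is negative for the first time. Define $F_{\rm re}(\ell)$ in the same way for matrices $A$ with real eigenvalues.

\begin{lemma}\label{length}
A finite phase starting at time $t$ lasts at most $1+F((t+1)L^{O(1)})$ steps. If the orbit is real, $F$ can be replaced by $F_{\rm re}$, which has an elementary upper bound.
\end{lemma}

\proof
Let $P$ be the matrix of the phase and ${\mathbf x}$ its first state, which has $(t+1)L^{O(1)}$ bits. The phase ends at the first $s$ for which a squared distance in $P^s{\mathbf x}$ violates an inequality of the form ``$\leq r^2$'' or ``$>r^2$''. Squared distances are linear in the entries of $(P\otimes P)^s$. Clear the denominators and, if the inequality is strict, subtract $1$. Each inequality then reads $u^TA^sv\geq0$, with integer data of length $(t+1)L^{O(1)}$. The matrix $A$ is the direct sum of a multiple of $P\otimes P$ and two scalars, so its eigenvalues are real if those of $P$ are.

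It remains to bound $F_{\rm re}(\ell)$. By treating even and odd indices separately, we may assume that the eigenvalues are nonnegative. For $s\geq\ell$, the sequence is then a sum of at most $\ell$ terms $c_{ij}s^j\mu_i^s$, with $j<\ell$ and distinct $\mu_i>0$. The algebraic numbers $c_{ij}$ and $\mu_i$ can be computed in elementary time from the Jordan form~\cite{cai}. There is thus an elementary $E=E(\ell)\geq\ell$ such that every nonzero $|c_{ij}|$ lies in $[1/E,E]$, and $\mu_i/\mu_{i'}\geq1+1/E$ whenever $\mu_i>\mu_{i'}$. The ratio of any other term to the leading nonzero one is at most $E^2\max\{1/s,\ s^\ell(1+1/E)^{-s}\}$ in absolute value. This is below $1/\ell$ for $s\geq E^{O(1)}$, and from then on the sign is constant.
\proofend

By Lemma~\ref{length}, each phase of a real orbit adds only a constant number of levels to the tower, so the last phase begins by time $\tow(O(\Phi)+L)$. In that phase, the block of $P^n$ for each connected component has all its entries at least $\rho^n$. The diameter of the component thus shrinks by a factor of $1-\rho^n$ every $n$ steps, and convergence takes at most
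\begin{equation}\label{last}
\rho^{-O(n)}\log(2+\Delta)
\end{equation}
further steps. With Lemma~\ref{phases}, this proves Theorem~\ref{thm-line}.
\proofend

\section{Nearly Uniform {\em HK} Systems}\label{sec-hk}

We prove Theorem~\ref{thm-hk}. The statement about the line is quick. Distinct components span intervals more than $1$ apart. These intervals can only shrink, so components never merge. Each initial component has diameter less than $n$, and $\rho\geq1/(3n)$. By~(\ref{count}), within $n^{O(n)}$ steps there is a time at which all edges are shorter than $1/n$. Every component is then a clique and remains one, and~(\ref{last}) gives $T\leq n^{O(n)}$.

In the plane we build a chain of stages of constant size. In each stage a light group and a heavy group contract at different rates. They then merge and use the ratio of their spreads as a countdown. When it expires, a messenger nudges the light group of the next stage.

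\subsection{The stages}

We may assume that $\eta\leq1/2$ is rational. Let $m$ be a large even integer, independent of $n$ and $\eta$. The constants in the $O$-notation of this section are absolute. Put
$$
M=m^2,\qquad N=M+m,\qquad \eps=\frac1{m+2}\,,\qquad D=1-\frac{\eps^2}4\,,\qquad \kappa=\Bigl(\frac{2\eta}N\Bigr)^2 .
$$
Let $u=(-2,1,1)^T$, $v=(0,1,-1)^T$ and $h_t=\frac14\eps^8\kappa^t$. Each stage has its own orthonormal frame, in which it starts as follows.
\begin{itemize}
\item The heavy group $X$ has $M/2$ pairs, each with center $(0,Dm/N)$ and spread $(0,\eps^4)$.
\item The light group $Z$ has $m/2$ pairs, each with center $(\eps,-DM/N)$ and spread $(0,(m+1)\eps^4)$. In the first stage only, the center is $(0,-DM/N)$ and the spread is $(0,m\eps^4)$.
\item The group $Y=\{y_1,y_2,y_3\}$ lies on the horizontal axis, with vector of abscissas ${\mathbf 1}+h_0u$. The agent $y_1$ is the {\em messenger}.
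\end{itemize}

All weights are $1$, with three exceptions in each stage. First, every pair of $X\cup Z$ has bias $\eta$ toward itself. Second, one pair of $Z$, the {\em probe}, also has bias $-\eta$ toward one pair of $X$. Third, the weights inside $Y$ are $1+3E_{ij}$, where
$$
E=\kappa\,\bigl(\tfrac16\,vu^T+\tfrac12\,uv^T\bigr).
$$
We have $|3E_{ij}|\leq4\kappa\leq\eta$. Moreover $E{\mathbf 1}=0$, $Eu=\kappa v$ and $Ev=\kappa u$. As long as $Y$ is isolated, its abscissas at time $t$ are therefore
\begin{equation}\label{Y}
{\mathbf 1}+h_tu\quad(t\text{ even}),\qquad\qquad{\mathbf 1}+h_tv\quad(t\text{ odd}).
\end{equation}

The point $(\xi,\zeta)$ in the frame of stage $k+1$ has the coordinates
\begin{equation}\label{frame}
\bigl(\,\zeta+\tfrac35+DM/N,\ \ \xi+1-2\eps\,\bigr)
\end{equation}
in the frame of stage $k$. We use $\lfloor n/(N+3)\rfloor$ stages and put the remaining agents out of everyone's reach. The instance is small. We shall see that each agent always lies within $O(1/m)$ of the following set, taken in the frame of its own stage:
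$$
K=\bigl\{\,(0,-1),\ (0,0),\ (\tfrac{13}{25},0),\ (\tfrac35,0),\ (1,0)\,\bigr\}.
$$
We use the word {\em near} to mean within $O(1/m)$.

\begin{lemma}\label{apart}
Suppose that every agent is near $K$ and that $m$ is large enough. Then two agents of different stages are more than $1$ apart, unless one is near $(\frac35,0)$ in some stage $k$ and the other is near $(0,-1)$ in stage $k+1$.
\end{lemma}

\proof
As $m\to\infty$, the map~(\ref{frame}) tends to $(\xi,\zeta)\mapsto(\zeta+\frac85,\xi+1)$. This sends $(0,-1)$ to $(\frac35,1)$, and the rest of $K$ to points with abscissa $\frac85$ and ordinate at least $1$. All distances between $K$ and its image exceed $1$, except the one from $(\frac35,0)$ to $(\frac35,1)$. The square of~(\ref{frame}) is a translation by a vector tending to $(\frac{13}5,\frac{13}5)$. In the frame of stage $k$, all stages from $k+2$ on thus have ordinates above $\frac32$.
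\proofend

\subsection{The chain reaction}

Define
$$
\tau_1=-1,\qquad\theta_k=\tau_k+1+m^{\tau_k+2},\qquad\tau_{k+1}=\theta_k+1 .
$$
Since $m$ is even, every $\tau_k$ is odd and every $\theta_k$ is even.

\begin{lemma}\label{chain}
Every agent stays near $K$. Stage $k$ has an agent near $(\frac35,0)$ only at time $\tau_{k+1}$. The only such agent is the messenger, and it is then exactly at $(\frac35,0)$.
\end{lemma}

\proof
We use induction on time. By Lemma~\ref{apart}, the only edges between stages then join the messenger of stage $k-1$ to the light group of stage $k$, at time $\tau_k$. We follow stage $k$ through its life, writing $\tau=\tau_k$ and $\theta=\theta_k$. All spreads in $X\cup Z$ are vertical, so we treat them as numbers. Let $\alpha$ be the spread of the probe and $\beta$ the common spread of the pairs of $X$.

\smallskip
{\em Waiting $(t\leq\tau)$.}
The squared distances between the centers of $X$, $Y$ and $Z$ are at least $1+\eps^2/2$, and each agent is within $\eps^3$ of the center of its group. The groups are therefore three cliques with no edges between them, and their centers stay fixed. By Lemma~\ref{pairs}, each step before time $\tau$ multiplies the spreads by $2\eta/M$ in $X$ and by $2\eta/m$ in $Z$.

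\smallskip
{\em The nudge $(t=\tau)$.}
By~(\ref{frame}), the previous messenger is at $(2\eps-1,-DM/N)$. Its distance to the center of $Z$ is $1-\eps$, so it is linked to all of $Z$. Since $m\eps+(2\eps-1)=0$, that center moves to $(0,-DM/N)$. In this step the spreads of $Z$ are multiplied by $2\eta/(m+1)$. At time $\tau+1$, therefore,
$$
\frac\alpha\beta=\frac{(m+1)\,(2\eta/m)^\tau\cdot 2\eta/(m+1)}{(2\eta/M)^{\tau+1}}=m^{\tau+2}.
$$
The first stage starts in this state.

\smallskip
{\em The countdown $(\tau<t<\theta)$.}
At time $\tau+1$ the centers of $X$ and $Z$ are $D$ apart. As $D+2\eps^3<1$, the set $X\cup Z$ is a clique, and it is still out of reach of $Y$. All its centers move to the origin and stay there while it is isolated. Each step multiplies the spreads by $2\eta/N$, except that the probe follows~(\ref{timer}) with $\lambda=2\eta/N$. Hence $\alpha/\beta=\theta-t$, while every other spread is at least $\beta$.

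We have $\beta\geq\eps^4(2\eta/N)^t$, that is, $\beta^2\geq4h_t$. Take an agent of a pair centered at the origin with spread at least $\beta$. By~(\ref{Y}), its squared distance to any agent of $Y$ is at least
\begin{equation}\label{miss}
(1-2h_t)^2+\beta^2>1 .
\end{equation}
So $X\cup Z$ does remain isolated before time $\theta$.

\smallskip
{\em The signal $(t=\theta)$.}
Both agents of the probe are now at the origin. Since $\theta$ is even, $y_1$ is at $(1-2h_\theta,0)$, and $y_2,y_3$ are at $(1+h_\theta,0)$. Inequality~(\ref{miss}) still applies to the other pairs, so the only new edges join $y_1$ to the probe. The weights that $y_1$ gives to $Y$ add up to $3$. The corresponding average is exactly $(1,0)$, by~(\ref{Y}) and because the first entry of $v$ is zero. The probe adds weight $2$ at the origin. The messenger thus lands exactly on $(\frac35,0)$.

\smallskip
{\em The collapse $(t>\theta)$.}
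At time $\theta+1$ the probe has abscissa $(1-2h_\theta)/(N+1)>\eps^2/2$ and spread at most $\eps^4$ in absolute value. It is therefore linked to all of $Y$. The rest of $X\cup Z$, and $y_2,y_3$, have moved as if nothing had happened, so by~(\ref{miss}) they are not linked to each other. The messenger is linked to its whole stage and to the next light group, if there is one.

Consequently, at time $\theta+2$, the agents $y_2,y_3$ are near $\frac15(1+1+\frac35,\,0)=(\frac{13}{25},0)$. Every other agent of the stage has averaged $N$ points near the origin with at most $m+3$ other points, so it is near the origin. The stage is now an isolated clique. One step later all its agents are near the origin, and by convexity they stay there.
\proofend

Every comparison with $1$ in the proof was strict, so no distance ever equals $1$. We have $\theta_1=m$ and $\theta_{k+1}>m^{\theta_k}$, hence $\theta_k\geq\tow(k)$. At time $\theta_k$ a messenger moves by more than $1/5$. Thus $T>\tow(\lfloor n/(N+3)\rfloor)$, which proves Theorem~\ref{thm-hk}.
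\proofend

\section{Random Weights and Random Starts}\label{sec-random}

We prove Theorem~\ref{thm-random}. Agents $1,2,3$ form the {\em triangle} and are always linked to one another. There are two {\em tails}, each a permanent path of $m=\lfloor(n-3)/2\rfloor$ agents. The first agent of a tail is its {\em tip}. A leftover agent stays isolated. There is only one switching rule:

\begin{quote}
When the triangle is acute, agents $1$ and $2$ are linked to the tip that is farther from agent~$3$.
\end{quote}

\noindent
We call such a step a {\em firing}. Ties between the tips are broken in any fixed way. To enforce the agreement rule, we omit either of the two edges when its length is at most $1$. This never happens in the steps that we analyze.\footnote{Acuteness is tested by the signs of three inner products. The perturbation of~\cite{dis} adds a constant to each of them, after which a tiny triangle passes or fails whatever its shape. This is why there is no conflict with that paper.}

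Each agent moves to a weighted average of its neighbors, with constant weights drawn as follows.
\begin{itemize}
\item Agent $i$ of the triangle gives agents $i,i+1,i+2$ (mod $3$) weights within $c_0$ of $3,2,1$, where $c_0$ is a small constant.
\item Agents $1$ and $2$ give each tip a weight in $(1,2)$.
\item A tail agent gives itself and its successor weights in $(1,2)$. It gives its predecessor a weight in $(1/n,2/n)$. A tip gives such weights to agents $1$ and $2$.
\end{itemize}
The agents of the triangle start within $1/n$ of the origin. Those of the two tails start within $1$ of the {\em home points} $(-100,0)$ and $(100,0)$. Distances among these agents never exceed $202$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ is large.

\subsection{The supply of firings}

\begin{lemma}\label{tails}
As long as there have been at most $J=\lfloor n^{(m-1)/2}\rfloor$ firings, each tip is within $2$ of its home point.
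\end{lemma}

\proof
Let $Q$ be the matrix of an isolated tail, and put $f_k=n^{(1-k)/2}$. We have $Q_{k,k+1}\geq1/5$ for $k<m$, and $Q_{k,k-1}\leq2/n$ for $k>1$. It follows that $Qf\leq\frac78f+f_m{\mathbf 1}$ entrywise, and so $Q^sf\leq(\frac78)^sf+8f_m{\mathbf 1}$.

Let $r(t)$ be the vector of distances from the agents of the tail to their home point. Without a firing, $r(t+1)\leq Qr(t)$. A firing alters the next position of the tip by at most $C/n$, so it adds at most $(C/n)f$ to the right-hand side. Summing over the firings gives $r_1(t)\leq1+(C/n)(8+8Jf_m)\leq2$.
\proofend

Let $P$ be the matrix of the isolated triangle. For $c_0=0$ it is circulant, and it has a nonreal eigenvalue whose eigenvector consists of the cube roots of unity. For small $c_0$ it thus has an eigenvalue $\lambda e^{i\omega}$, with $0<\lambda<1/2$ and $0<\omega<\pi$. The coordinates of the eigenvector $\psi\in{\mathbb C}^3$ form a nearly equilateral triangle $\Theta$ of size about $1$. The vectors ${\mathbf 1}$, ${\rm Re}\,\psi$ and ${\rm Im}\,\psi$ are a basis of ${\mathbb R}^3$. Any triangle can therefore be written as $x_j=o+\Lambda(\psi_j)$, with $\Lambda:{\mathbb C}\to{\mathbb R}^2$ linear over ${\mathbb R}$. After $s$ steps without a firing,
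\begin{equation}\label{rotate}
x_j=o+\lambda^s\Lambda(e^{is\omega}\psi_j).
\end{equation}
In particular, its diameter has been multiplied by at most $C\lambda^s$.

\begin{lemma}\label{acute}
Almost surely, the triangle is acute infinitely often.
\end{lemma}

\proof
The angle $\omega$ is a nonconstant analytic function of the weights, so $\omega/\pi$ is almost surely irrational. The determinant of each possible transition matrix is a rational function of the weights. It is nonzero when the self-weights dominate, so almost surely all these matrices are invertible. They have countably many products, and the states with a flat triangle form a null set. Almost surely, then, the triangle is never flat and $\Lambda$ is always invertible.

Suppose that there is no firing after some time. Up to similarities of its domain and range, $\Lambda$ stretches one direction by a factor of at least $1$. Rotate $\Theta$ so that one side is perpendicular to that direction. The stretch keeps the foot of the altitude inside that side and does not enlarge the opposite angle. The image is therefore acute. Acuteness is an open condition and the multiples of $\omega$ are dense modulo $2\pi$. So~(\ref{rotate}) is acute for some $s$, which is a contradiction.
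\proofend

\subsection{The time between firings}

Fix a tip. Let $\kappa_i$ be the fraction of its total weight that agent $i$ gives to this tip when linked to it, and put $\kappa=(\kappa_1,\kappa_2,0)^T$. With $e_i$ the standard basis vectors, define $g_{ij}(s)=(e_i-e_j)^TP^s\kappa$.

\begin{lemma}\label{generic}
With probability $1-O(n^{-1/2})$, we have
$|g_{ij}(s)|\geq n^{-1/2}\lambda^s(s+1)^{-2}$
for both tips, all $i\neq j$, and all $s\geq0$.
\end{lemma}

\proof
Condition on the nine weights inside the triangle. The row vector $(e_i-e_j)^TP^s$ has zero sum, and its product with $\psi$ has modulus $\lambda^s|\psi_i-\psi_j|$. Its first two entries thus form a vector of norm at least $c\lambda^s$. The point $(\kappa_1,\kappa_2)$ has a bounded density on the unit square. Each inequality therefore fails with probability $O(n^{-1/2}(s+1)^{-2})$, and we sum over $s$.
\proofend

Assume the conclusions of Lemmas~\ref{acute} and~\ref{generic}. Let $t_k$ be the time of the $k$-th firing, let $\Delta_k$ be the diameter of the triangle at that time, and put $s_k=t_{k+1}-t_k$. We have $\Delta_1\leq2/n$.

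Suppose that $k\leq J$ and $\Delta_k\leq2/n$. Let $p$ be the vector from agent $3$ to the farther tip at time $t_k$. By Lemma~\ref{tails}, $|p|\geq98$, so both edges are present. Agent $i$ moves to
$$
x_3+\kappa_ip+(1-\kappa_i)\Bigl(\sum\nolimits_jP_{ij}x_j-x_3\Bigr),
$$
where the last term has norm at most $\Delta_k$. In particular, agent $1$ moves by more than $1/5$. For $0\leq s<s_k$, the sides of the triangle at time $t_k+1+s$ satisfy
$$
|\,x_i-x_j-g_{ij}(s)\,p\,|\leq C\lambda^s\Delta_k .
$$
If $\sqrt n\,\Delta_k(s+1)^2$ is below a suitable constant, then by Lemma~\ref{generic} all three sides are within $10^\circ$ of the line through $p$. Such a triangle is not acute. Taking $s=s_k-1$, and using~(\ref{rotate}) for the second inequality, we obtain
\begin{equation}\label{recur}
s_k\geq c\,n^{-1/4}\Delta_k^{-1/2}
\qquad\text{and}\qquad
\Delta_{k+1}\leq C\,2^{-s_k}.
\end{equation}
Hence $s_k\geq cn^{1/4}$ and $\Delta_{k+1}\leq2/n$. By induction, (\ref{recur}) holds for all $k\leq J$. For $k<J$ it gives
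$$
s_{k+1}\geq c\,n^{-1/4}\,2^{s_k/2}\geq2^{s_k/4}\geq4s_k ,
$$
so $s_{k+2}\geq2^{s_k}$ whenever $k+2\leq J$. We conclude that $T>t_J\geq\tow(\Omega(J))$. Since $J=n^{\Omega(n)}$, this proves Theorem~\ref{thm-random}.
\proofend

\section{The Complexity of Prediction}\label{sec-predict}

We prove Theorem~\ref{thm-predict}. No new edge appears after the last phase has begun. For real orbits, \S\ref{sec-upper} shows that it begins by time $\tow(2^{L^{O(1)}})$, so exact simulation puts prediction in {\sc Tower}. If Positivity is decidable, then $F$ is computable by exhaustive search. Lemmas~\ref{phases} and~\ref{length} then give a computable bound on the start of the last phase of every instance. With~(\ref{last}), this shows that (a) implies (b) and~(c). Two reductions remain.

\subsection{Arithmetic with timers}

A {\em program} computes natural numbers $v_0=1,v_1,\ldots,v_k$. Each is obtained from earlier ones as a sum, a nonnegative difference, a product, a power of two, or a quotient $\lfloor v_a/v_b\rfloor$ with $v_b\geq1$.

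\begin{lemma}\label{programs}
Deciding whether the last value of a program is nonzero is {\sc Tower}-hard.
\end{lemma}

\proof
It is {\sc Tower}-hard to decide whether the Turing machine with code $e$ halts within $\tow(j)$ steps, with $j$ in unary~\cite{schmitz}. The indicator of ``$e$ halts within $t$ steps'' is a Kalm\'ar elementary function of $(e,t)$. Every such function is a composition of $x+y$, $\max\{x-y,0\}$, $2^x$ and $\lfloor x/y\rfloor$, where division by zero gives zero~\cite{mazzanti,marchenkov}.

Programs can compute these four functions. Indeed, $z(x)=\lfloor1/(x+1)\rfloor$ tests for zero. Division is given by $(1-z(y))\lfloor x/(y+z(y))\rfloor$. Truncated subtraction is given by $xg-yg$, where $g=1-z(\lfloor(x+1)/(y+1)\rfloor)$. Finally, $e$ and $\tow(j)$ have programs of length linear in the size of the input.
\proofend

We compute $v_s$ by a linear loop on the vector $(v_0,\ldots,v_{s-1},\gamma,\alpha)$. The loop keeps $v_0,\ldots,v_{s-1}$ fixed. It starts with $\alpha=\mu+v_0/2$ and subtracts $\nu$ from $\alpha$ at each step. The rest is given by this table:
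$$
\begin{array}{c|cccc}
v_s & \mu & \nu & \text{initial }\gamma & \text{next }\gamma\\ \hline
v_a\pm v_b & v_0 & v_0 & v_a\pm v_b & \gamma\\
v_av_b & v_a & v_0 & -2v_b & \gamma+v_b\\
\lfloor v_a/v_b\rfloor & v_a & v_b & -2v_0 & \gamma+v_0\\
2^{v_a} & v_a & v_0 & v_0/4 & 2\gamma
\end{array}
$$
The value $\alpha$ is never zero, and it first becomes negative after $\lfloor\mu/\nu\rfloor+1$ steps. One step later, $\gamma=v_s$. Let $A_s$ be the matrix of the loop, and let $B_s$ be the matrix that produces its initial vector from $(v_0,\ldots,v_{s-1})$. Their entries lie in $[-2,2]$, and $A_s$ is triangular.

We add a loop $k+1$ with $\mu=v_0$, $\nu=v_k$ and $\gamma=0$. Its $\alpha$ turns negative if and only if $v_k\neq0$. We also add a dummy loop $k+2$ with zero matrices.

For each $s$, take a cluster $C_s$ of $s+2$ pairs on the line, one for each coordinate of the loop. The pair for $\alpha$ is the {\em probe}. At all distances, the pairs of $C_s$ give one another base weight $3$ and biases $A_s$. The total weight inside the cluster is $W_s=6(s+2)$. Consecutive clusters interact in two ways.

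\begin{itemize}
\item {\em Call.} Each agent of $C_{s+1}$ is linked to the $+$ agent of the probe of $C_s$ at distances in $(10,10\frac14]$, and to its $-$ agent at distances in $(9\frac34,10]$. It gives each of them the weight $W_{s+1}/18$.
\item {\em Copy.} Each agent of $C_{s+1}$ is linked to each of the other $2(s+1)$ agents of $C_s$ at distances in $(8\frac34,9\frac14]$. The base weight is $u=W_{s+1}/(7s+7)$ and the biases are $\frac13uB_{s+1}$.
\end{itemize}

\noindent
The reverse weights on these edges are $1/1000$. The cluster $C_1$ starts with center $4$ and with spreads equal to $1/1000$ times the initial vector of its loop. For $s>1$, all agents of $C_s$ start at $7s$.

Suppose that $C_s$ has center $7s-3$ and that the later clusters have not moved. Suppose also that its spreads are a positive multiple of its initial vector and are at most $1/100$ in absolute value. By Lemma~\ref{pairs}, the cluster runs its loop up to a positive factor, and the largest spread in absolute value does not grow. The cluster $C_{s+1}$ is at distance $10$, so the call edges appear exactly when $\alpha$ turns negative. They carry the total weight $W_{s+1}/9$, and so move $C_{s+1}$ to the left by $1$. Its spreads stay zero.

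Meanwhile the other pairs of $C_s$ complete one more step of the loop. Their centers are unchanged and their spreads are now proportional to $(v_0,\ldots,v_s)$. The two clusters are $9$ apart, so the copy edges replace the call edges. These carry the total weight $2W_{s+1}/7$, and so move $C_{s+1}$ to the left by $2$. By Lemma~\ref{pairs}, they also load it with a positive multiple of its initial vector, again with entries at most $1/100$ in absolute value. Thus $C_{s+1}$ satisfies the hypothesis made on $C_s$.

No other edges appear. The reverse weights displace an agent of $C_s$ by less than $1/100$ in each of the two steps. The cluster therefore stays within $1/10$ of $7s-3$, at a distance of about $7$ from $C_{s+1}$. The distance from $C_{s+1}$ to $C_{s+2}$ takes the values $7$ and $8$ before reaching $10$, and neither value creates a link.

By induction, the probe of $C_{k+1}$ is at some time linked to $C_{k+2}$ if and only if $v_k\neq0$. The instance is small and is built in polynomial time. The only matrix used twice in a row has no edges between clusters. Its eigenvalues are $0$, $1$ and those of the triangular matrices $2A_s/W_s$, so the orbit is real. With Lemma~\ref{programs}, this proves part~(i).

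\subsection{Positivity in the plane}

Given an input $(u,A,v)$ to the Positivity Problem, put $g_t=-(2u^TA^tv+1)$. This number is never zero, and it is positive exactly when $u^TA^tv<0$. It satisfies a monic integer recurrence. It is therefore the first coordinate of $G^tz$, for an integer $k$-by-$k$ companion matrix $G$ and an integer vector $z$.

Put $p=k+2$. For $y\in{\mathbb R}^k$, define
$$
\iota(y)=\Bigl(y_1,\ldots,y_k,\,-\sum\nolimits_iy_i,\,0\Bigr)^T,
\qquad h=(0,1,\ldots,1,-k)^T\in{\mathbb R}^p .
$$
The space of zero-sum vectors is the direct sum of $\iota({\mathbb R}^k)$ and ${\mathbb R}h$. Given a rational $\sigma>0$, we can thus define a rational matrix $E$ by
$$
E{\mathbf 1}=0,\qquad Eh=\sigma h,\qquad E\,\iota(y)=\sigma^3\iota(Gy).
$$

Take $p$ agents in the plane with HK weights $1+pE_{ij}$, initial abscissas $\sigma^3\iota(z)$, and initial ordinates $\sigma h$. Add an observer at $(1,0)$, and set all the weights involving it to $1$. While the $p$ agents form an isolated clique, their matrix acts as $E$ on zero-sum vectors. At time $t$, their abscissas are then $\xi(t)=\sigma^{3t+3}\iota(G^tz)$ and their ordinates are $\sigma^{t+1}h$. We can compute a $\sigma$ so small that the weights lie in $[1-\eta,1+\eta]$, these positions lie within $1/10$ of the origin, and $|\xi_i(t)|<\frac12\sigma^{2t+2}$ for all $i$ and $t$.

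For $i\geq2$, the squared distance from agent $i$ to the observer is at least $1-2|\xi_i(t)|+\sigma^{2t+2}>1$. For agent $1$, the distance is $1-\sigma^{3t+3}g_t$. So agent $1$ is first linked to the observer at the first $t$ with $u^TA^tv<0$, and never if there is no such $t$. This shows that (b) implies~(a). When the link appears, the observer moves by more than $1/5$, so $t<T$. A computable bound on $T$ thus leaves only finitely many terms to check, and (c) implies~(a). The reduction uses only planar weighted HK instances with constants in $[1-\eta,1+\eta]$, which proves Theorem~\ref{thm-predict}.
\proofend

\end{document}
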